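# THE DIMENSION OF THE SET OF EXTREMAL VALUES OF A MULTIOBJECTIVE FREDHOLM CONTROL PROBLEM WITH HOLOMORPHIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ integral functionals on the solutions of a controlled Fredholm equation over $[-1,1]$ in a separable Banach space. The control set is semialgebraic. The data are polynomial in the control, entire in the state, and holomorphic in the time variables on the Bernstein ellipse with parameter $q$. We prove that the values of all processes that have an invertible linearized equation and satisfy the maximum principle, singular ones included, form a set of packing dimension at most $m-1+c/\log q$. The constant $c$ depends only on the control set and the degree. For large $q$ the maximum principle therefore has Kuhn–Tucker form at almost all constraint levels. If $r$ controls enter affinely and range over a polyhedron, the best constant valid for all $q$ is $c=r\log 2$. For data that are merely real-analytic, the values can fill an interval.

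2020 *Mathematics Subject Classification.* 49K21, 49K27, 58K05, 90C29.

## 1. Introduction

W. W. Breckner [2], [3] proved a maximum principle for the weak Pareto solutions of control problems governed by a Fredholm integral equation. Two questions about its strength remained open. The first is how much it excludes. With $m$ objectives the Pareto values lie on a hypersurface of $\mathbb R^m$, and one would like the values of all extremals to form a set that is hardly larger. The second is how often the multiplier of the objective vanishes, in which case the principle says nothing about the objective.

In finite dimensions such questions are answered by Sard's theorem; see J. E. Spingarn and R. T. Rockafellar [13] and A. D. Ioffe [9]. The infinite-dimensional theorems of S. Smale [12] and of S. Fučík et al. [6] need a Fredholm derivative or a Fredholm Hessian, and singular extremals have neither. Without such an assumption even a cubic polynomial can have an interval of critical values, as I. Kupka [10] showed. The closest positive result is due to A. Lerario, L. Rizzi and D. Tiberio [11, Theorem A], who developed the method of Y. Yomdin [15]. They consider a polynomial mapping of degree $d$ from a Hilbert space into $\mathbb R^m$, on a compact set whose Kolmogorov widths decay like $Q^{-n}$. They bound the dimension of its critical values by $m-1+\log\beta_0(d,m)/\log Q$. This does not apply to the maximum principle for two reasons. The solution of a nonlinear equation is not a polynomial in the control. Moreover, an extremal is not a critical point, because the control is constrained at every instant.

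The present paper answers both questions for semialgebraic control sets and separable state spaces. The data are assumed polynomial in the control, entire in the state, and holomorphic in time on a large enough ellipse $E_q$. As in [3], the linearized equation along an extremal is required to be uniquely solvable. Theorem 2 bounds the packing dimension of the set of extremal values by $m-1+c/\log q$, hence by $m-1$ for entire data. It needs no convexity, no Legendre condition and no assumption on singular arcs. Theorem 3 shows, with the state space $c_0$, that the constant obtained for affine controls in a polyhedron is optimal. Three examples show that the hypotheses on the time variables, on the dependence on the control and on the control set cannot be dropped.

Several ideas are borrowed. The reduction to nearly critical values of polynomials is Yomdin's, and its combination with widths comes from [11]. Counting points by the volume of a holomorphic graph goes back to M. Gromov [8]. The polynomials in Theorem 3 are real deformations of D. Gepner's potential [7]. The examples adapt constructions of Kupka and of H. Whitney [14].

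## 2. Notations

The complexification of a real Banach space $\mathcal X$ is denoted by $\mathcal X_{\mathbb C}$. A mapping between real Banach spaces is *analytic* if it is locally the restriction of a holomorphic mapping between the complexifications. We write $df$ for the Fréchet derivative and $d_nf$ for the derivative in the $n$th variable. A point is *critical* for a mapping $f$ into $\mathbb R^m$ if $df$ is not surjective there. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$.

The *width* $\operatorname{wid}_n(K)$ of a set $K\subseteq\mathcal X$ is the infimum of $\sup_{x\in K}\operatorname{dist}(x,L)$ over the linear subspaces $L$ of dimension at most $n$.

If $\mathcal N(A,\varepsilon)$ is the least number of sets of diameter at most $\varepsilon$ that cover a bounded set $A\subseteq\mathbb R^m$, we put
$$\overline{\dim}_B A=\limsup_{\varepsilon\to0}\frac{\log\mathcal N(A,\varepsilon)}{\log(1/\varepsilon)} .$$
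The *packing dimension* $\dim_PA$ is the infimum of $\sup_k\overline{\dim}_BA_k$ over the countable covers of $A$ by bounded sets $A_k$. It is at least the Hausdorff dimension. In particular, $\dim_PA<m$ implies that $A$ is a null set.

We put $I=[-1,1]$. For $q>1$, $E_q\subseteq\mathbb C$ is the interior of the ellipse with foci $\pm1$ whose semi-axes have sum $q$. Further, $E_\infty=\mathbb C$ and $1/\log\infty=0$. By Bernstein's inequality, a polynomial of degree $k$ that is bounded by $1$ on $I$ is bounded by $q^k$ on $E_q$. In particular, it is bounded by $(2|t|+1)^k$ at any $t\in\mathbb C$.

## 3. An Estimate for Critical Values

In this section we prove the abstract result to which the control problem will be reduced.

**THEOREM 1.** *Let $f$ be an analytic mapping from an open subset of a real Banach space into $\mathbb R^m$. Let $K$ be a compact subset of its domain with $\operatorname{wid}_n(K)=O(Q^{-n})$, where $Q>1$. Then*
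$$\overline{\dim}_B\{f(x)\mid x\in K,\ x\text{ critical}\}\le m-1+\frac{\log2}{\log Q}.$$

We use two classical facts on volumes; see [4]. Put $c_N=\pi^N/N!$.

- An $N$-dimensional complex algebraic set of degree $D$ has volume at most $Dc_NR^{2N}$ in any ball of radius $R$.
- A closed $N$-dimensional complex submanifold has volume at least $c_NR^{2N}$ in any ball of radius $R$ centred at one of its points (Lelong).

The *weight* of a monomial $z_1^{\alpha_1}\cdots z_N^{\alpha_N}$ is $\sum_j j\alpha_j$. The weight of a polynomial is the largest weight of its monomials.

**LEMMA 1.** *Let $P$ be a polynomial on $\mathbb C^N$ of weight at most $N$, let $\varepsilon>0$, and let*
$$Z=\{z\in\mathbb C^N\mid |z|^2+\varepsilon^{-2}|\nabla P(z)|^2\le1\}.$$
*Then $P(Z)$ can be covered by $15\cdot2^N$ discs of radius $2N(N+1)\varepsilon$.*

*Proof.* We may take $\varepsilon=1$. Put $G(z)=(z,\nabla P(z))$, and let $D$ be the degree of the algebraic manifold $G(\mathbb C^N)$.

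*The degree.* Put $(a_j,b_j)=(\partial_jP,z_j)$ if $j<N/2$, and $(a_j,b_j)=(z_j,\partial_jP)$ otherwise. Then $a_j$ has weight at most $\max\{j,N-j\}$, and every $b_j$ has weight at most $N/2$. The intersection with a generic affine $N$-plane is given by a system
$$a_j(z)=\sum_k\mu_{jk}b_k(z)+\mu_j\qquad(j=1,\dots,N)$$
with exactly $D$ solutions. Its $j$th equation has weight at most $\max\{j,N-j\}$.

Substitute $z_j=\gamma_j+\zeta_j^{\,j}$, where $\gamma_j$ is not the $j$th coordinate of any solution. The new system has exactly $N!\,D$ solutions, and its degrees are bounded by the former weights. Bézout's theorem gives
$$D\le\prod_{j<N/2}\frac{N-j}{j}\le2^N,$$
since the product is a binomial coefficient $\binom{N-1}{k}$.

*The count.* Let $z^1,\dots,z^k\in Z$ satisfy $|P(z^i)-P(z^l)|\ge2N(N+1)$ for $i\ne l$. Put $\tilde G=(G,P/(N+1))$ and
$$U_i=\{z\mid|\tilde G(z)-\tilde G(z^i)|<N\}.$$
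These sets are disjoint, and $|G|<N+1$ on each of them.

The volume density of $G$ is $\det M$, where $M=(dG)^*dG\ge\mathrm{Id}$. On $U_i$ the volume density of $\tilde G$ is $\det(M+bb^*)$ with $|b|=|\nabla P|/(N+1)\le1$. It is therefore at most $2\det M$. The two volume estimates yield
$$k\,c_NN^{2N}\le\sum_i\operatorname{vol}\tilde G(U_i)\le2\sum_i\operatorname{vol}G(U_i)\le2Dc_N(N+1)^{2N}.$$
Hence $k\le2e^2D\le15\cdot2^N$. The values of $P$ on a maximal such family are the centres of the required discs. ∎

**LEMMA 2.** *Let $K$ be compact with $\operatorname{wid}_n(K)=O(Q^{-n})$. There is a constant $C$ such that for each $N$ one can find vectors $e_1,\dots,e_N$ of norm at most $1$ with the following property: every $x\in K$ is within $CNQ^{-N}$ of a sum $\sum_jt_je_j$ with $|t_j|\le CN^3Q^{-j}$.*

*Proof.* Choose a subspace $L$ of dimension at most $N$ that approximates $K$ to within $O(Q^{-N})$. An Auerbach basis provides a projection $\pi$ onto $L$ of norm at most $N$, and a Euclidean norm on $L$ with $\|v\|\le|v|\le N\|v\|$. Then $\|x-\pi x\|=O(NQ^{-N})$ on $K$.

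The absolutely convex hull $B$ of $\pi K$ has Euclidean widths $\operatorname{wid}_j(B)=O(N^2Q^{-j})$. By John's theorem there is an ellipsoid $E$ with $E\subseteq B\subseteq\sqrt N E$. Its $j$th largest semi-axis equals $\operatorname{wid}_{j-1}(E)$, and so is $O(N^2Q^{-j})$. Take for the $e_j$ the Euclidean unit vectors of its axes, followed by zero vectors if necessary. ∎

*Proof of Theorem 1.* After splitting $K$ into finitely many parts, we may assume that $f$ has a bounded holomorphic extension to the complex $3a$-neighbourhood of $K$, for some $a>0$. Fix $\rho\in\,]1,Q[$ and put $\varepsilon=\rho^{-N}$, where $N$ is large.

*A scalar estimate.* Let $g$ be holomorphic and bounded by $M$ on this neighbourhood, and real at real points. We claim that
$$\mathcal N\big(\{g(x)\mid x\in K,\ \|dg(x)\|\le M\varepsilon\},\varepsilon\big)\le2^{N+o(N)},\tag{1}$$
where the bound depends on $g$ only through $M$.

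Put $\delta_j=aN^{-1}\rho^{-j}$. Divide the range of the coefficient $t_j$ of Lemma 2 into intervals of length at most $\delta_j/(2N)$. Only $O(\log N)$ indices need more than one interval, and each of them needs $O(N^5)$. This splits $K$ into $2^{o(N)}$ parts. Fix a point $x^0$ in one part. Every point of that part has the form
$$x=x^0+\sum_j\delta_jz_je_j+O(\varepsilon),\qquad|z_j|\le\frac1{2N}.\tag{2}$$

The function $h(z)=g(x^0+\sum_j\delta_jz_je_j)$ is holomorphic and bounded by $M$ for $|z_j|\le\rho^j$. Write
$$h(\zeta z_1,\zeta^2z_2,\dots,\zeta^Nz_N)=\sum_kh_k(z)\zeta^k .$$
The monomials of $h_k$ have weight $k$, and Cauchy's inequality gives $|h_k|\le M\rho^{-k}$ on the unit polydisc. Thus $P=\sum_{k\le N}h_k$ satisfies $h-P=O(\varepsilon)$ there. On the polydisc of radius $1/2$ we also have $\partial_j(h-P)=O(\varepsilon)$.

Both $g$ and $dg$ are Lipschitz near $K$, with constants depending only on $M$ and $a$. So if $\|dg(x)\|\le M\varepsilon$, the point $z$ in (2) satisfies
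$$|z|\le\tfrac12,\qquad|\nabla P(z)|=O(N\varepsilon),\qquad g(x)=P(z)+O(\varepsilon).$$
By Lemma 1 these values $g(x)$ lie in $15\cdot2^N$ discs of radius $O(N^3\varepsilon)$. This proves (1).

*The vector case.* At a critical point $x$ we have $\langle\lambda,df(x)\rangle=0$ for some $\lambda\ne0$. By symmetry it suffices to treat the points for which $\lambda_m=1$ and $|\lambda_i|\le1$ for all $i$. Apply (1), on the compact set $K\times[-1,1]^{m-1}$, to the functions
$$g_b(x,\lambda_1,\dots,\lambda_{m-1})=f_m(x)+\sum_{i<m}\lambda_i\big(f_i(x)-b_i\big).$$
Here $b$ runs through an $\varepsilon$-net of $(f_1,\dots,f_{m-1})(K)$ with $O(\varepsilon^{1-m})$ points. For the point $b$ nearest to $(f_1(x),\dots,f_{m-1}(x))$ we have $dg_b=O(\varepsilon)$ and $g_b=f_m(x)+O(\varepsilon)$.

The critical values are therefore covered by $\varepsilon^{1-m}2^{N+o(N)}$ sets of diameter $\varepsilon$. Their upper box dimension is at most $m-1+\log2/\log\rho$. Now let $\rho\to Q$. ∎

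## 4. The Values of the Extremals

Let $\mathcal W$ be a separable real Banach space and let $V\subseteq\mathbb R^r$ be nonempty. A *process* is a pair $(x,u)$, with $x\in C(I,\mathcal W)$ and $u:I\to V$ bounded and measurable, such that
$$x(\sigma)=\int_I\kappa(\sigma,\tau,x(\tau),u(\tau))\,d\tau\qquad(\sigma\in I).\tag{3}$$
Its *value* is
$$f(x,u)=\int_I\varphi(\tau,x(\tau),u(\tau))\,d\tau\in\mathbb R^m .$$
The components of $f$ may be objectives or constraint functionals. Our assumption on the data, for some $q\in\,]1,\infty]$, is the following.

**(H$_q$)** The functions $\kappa$ and $\varphi$ are polynomials of degree at most $d$ in the control. Their coefficients extend to holomorphic mappings $E_q\times E_q\times\mathcal W_{\mathbb C}\to\mathcal W_{\mathbb C}$ and $E_q\times\mathcal W_{\mathbb C}\to\mathbb C^m$, respectively.

We call a process *nonresonant* if the operator
$$Ay=y-\int_Id_3\kappa(\cdot,\tau,x(\tau),u(\tau))\,y(\tau)\,d\tau$$
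is bijective on $C(I,\mathcal W)$. This is condition (j) of [3]. For such a process and $\lambda\in\mathbb R^m$, put $\xi(\cdot;\tau,v)=A^{-1}\kappa(\cdot,\tau,x(\tau),v)$ and
$$H(\tau,v)=\Big\langle\lambda,\ \varphi(\tau,x(\tau),v)+\int_Id_2\varphi(\sigma,x(\sigma),u(\sigma))\,\xi(\sigma;\tau,v)\,d\sigma\Big\rangle .$$
An *extremal* is a nonresonant process such that, for some $\lambda\neq0$,
$$H(\tau,u(\tau))=\max\{H(\tau,v)\mid v\in V\}\quad\text{for almost all }\tau\in I.\tag{4}$$
Up to an affine change of time, every process that satisfies the conclusion of [3, Theorem 2] is an extremal. We denote by $\mathcal E\subseteq\mathbb R^m$ the set of values of all extremals.

**THEOREM 2.** *Let $V$ be semialgebraic and let (H$_q$) hold. Then*
$$\dim_P\mathcal E\le m-1+\frac{c}{\log q},\tag{5}$$
*where $c$ depends only on $V$ and $d$. In particular, $\mathcal E$ is a null set if $q>e^c$, and $\dim_P\mathcal E\le m-1$ if $q=\infty$.*

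*If $d=1$ and the convex hull of $V$ is a polyhedron, then (5) holds with $c=r\log2$.*

We first prepare the proof. Replace $v$ by the vector of its monomials of degrees $1,\dots,d$. The new control set is semialgebraic, and extremals become extremals with the same values. We may therefore assume that
$$\kappa=\kappa_0+\sum_{i=1}^rv_i\kappa_i,\qquad\varphi=\varphi_0+\sum_{i=1}^rv_i\varphi_i .$$

Fix $\rho\in\,]1,q[$. Let $\mathcal A(\mathcal W)$ consist of the continuous functions $\operatorname{cl}E_\rho\to\mathcal W_{\mathbb C}$ that are holomorphic in $E_\rho$ and map $I$ into $\mathcal W$. Put $\mathcal A=\mathcal A(\mathbb R)$. Let $\mathcal Y$ consist of the continuous functions $y:\partial E_\rho\to\mathbb C$ with $y(\bar\zeta)=\overline{y(\zeta)}$. With the maximum norm these are separable real Banach spaces. We write
$$[y,a]=\frac1{2\pi i}\oint_{\partial E_\rho}y(\zeta)a(\zeta)\,d\zeta,\qquad\hat u(\zeta)=\int_I\frac{u(\tau)}{\zeta-\tau}\,d\tau ,$$
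and $[y,s]=\sum_i[y_i,s_i]$ for $y\in\mathcal Y^r$, $s\in\mathcal A^r$. By Cauchy's formula, $[\hat u,a]=\int_Iua\,d\tau$.

The $n$th Chebyshev coefficient of $\tau\mapsto1/(\zeta-\tau)$ is $O(\rho^{-n})$, uniformly for $\zeta\in\partial E_\rho$. Hence, for any $k,p\ge1$, the set
$$K=\operatorname{cl}\{\hat u\mid u\in L^\infty(I,\mathbb R^p),\ \|u\|_\infty\le k\}\subseteq\mathcal Y^p$$
is compact and satisfies
$$\operatorname{wid}_n(K)=O(\rho^{-n/p}).\tag{6}$$
This estimate persists if $K$ is multiplied by a finite-dimensional ball. Note that it involves no regularity of the controls.

The next lemma eliminates the state.

**LEMMA 3.** *There are countably many pairs of analytic mappings $F:\Omega\to\mathbb R^m$ and $S:\Omega\times\mathbb R^m\to\mathcal A^r$, with $\Omega\subseteq\mathcal Y^r$ open, that satisfy*
$$\langle\lambda,dF(y)\eta\rangle=[\eta,S(y,\lambda)]\tag{7}$$
*and have the following property. For every nonresonant process $(x,u)$ there is a pair such that $\hat u\in\Omega$, $F(\hat u)=f(x,u)$, and $H(\tau,v)-\langle S(\hat u,\lambda)(\tau),v\rangle$ does not depend on $v$.*

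*Proof.* Put $y_0=\hat1$. For $x\in\mathcal A(\mathcal W)$ and $y\in\mathcal Y^r$ define
$$\Phi(x,y)(\sigma)=x(\sigma)-\sum_{i=0}^r\big[y_i,\kappa_i(\sigma,\cdot,x(\cdot))\big],\qquad\Psi(x,y)=\sum_{i=0}^r\big[y_i,\varphi_i(\cdot,x(\cdot))\big].$$
A holomorphic mapping is bounded on a uniform neighbourhood of any compact subset of its domain. Cauchy's inequalities therefore show that the superposition operators occurring here are analytic. So are $\Phi$, with values in $\mathcal A(\mathcal W)$, and $\Psi$.

Let $(x,u)$ be a nonresonant process. The right-hand side of (3) extends $x$ to an element of $\mathcal A(\mathcal W)$, and then $\Phi(x,\hat u)=0$ and $\Psi(x,\hat u)=f(x,u)$. The integral operator in $A$ maps $C(I,\mathcal W)$ into $\mathcal A(\mathcal W)$. Hence $d_1\Phi(x,\hat u)$, which is the restriction of $A$ to $\mathcal A(\mathcal W)$, is bijective.

By the implicit function theorem, the zeros of $\Phi$ near $(x,\hat u)$ form the graph of an analytic mapping $X$. By separability, countably many such graphs contain all nonresonant processes. For each of them put $F(y)=\Psi(X(y),y)$ and
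$$S_i(y,\lambda)(\tau)=\big\langle\lambda,\ \varphi_i(\tau,x(\tau))+d_1\Psi\,(d_1\Phi)^{-1}\kappa_i(\cdot,\tau,x(\tau))\big\rangle .$$
Here $x=X(y)$, the derivatives are taken at $(x,y)$, and all linear mappings are extended complex-linearly. The chain rule gives (7). The last assertion follows from the definition of $H$. ∎

The main step is to express the maximum condition as stationarity of an analytic function. The control constraint will cost finitely many multiplier functions. Their number must not depend on the number of switchings.

**LEMMA 4.** *There is an integer $\nu\ge0$, depending only on the semialgebraic set $V$, and there are countably many pairs of analytic mappings*
$$R:\Omega'\to\mathcal A^r,\qquad J:\Omega'\times\mathcal Y^\nu\to\mathbb R,$$
*each $\Omega'$ being open in the product of $\mathcal A^r$ with a finite-dimensional space, with the following property. Let $s\in\mathcal A^r$ and a bounded measurable $u:I\to V$ satisfy*
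$$\langle s(\tau),u(\tau)\rangle=\max\{\langle s(\tau),v\rangle\mid v\in V\}\quad\text{almost everywhere.}\tag{8}$$
*Then there are a pair $(R,J)$, a point $(s,\theta)\in\Omega'$ and a function $w\in L^\infty(I,\mathbb R^\nu)$ such that, at $(s,\theta,\hat w)$,*
$$R=s,\qquad J=[\hat u,s],\qquad dJ=[\hat u,dR].\tag{9}$$

*Proof.* *Step 1: Cells.* Let $h(p)=\max\{\langle p,v\rangle\mid v\in V\}$, defined on the semialgebraic set where the maximum exists. We use analytic cell decomposition (see [1]). It partitions this set into finitely many cells $C$ such that, after a permutation of the coordinates,
$$C=\{p\mid p'=(p_1,\dots,p_n)\in C',\ \ p_i=\psi_i(p')\text{ for }i>n\},\qquad h(p)=\psi_0(p')\ \text{ on }C.$$
Here $n=\dim C$, the set $C'\subseteq\mathbb R^n$ is open and connected, and the $\psi_i$ are analytic and semialgebraic.

Each $\psi_i$ satisfies an irreducible polynomial equation $g_{C,i}(p',\psi_i(p'))=0$. Let $\Delta_C(p')$ be the product of the leading coefficients and the discriminants of these polynomials with respect to their last variable. It is a nonzero polynomial. We remove its zeros from $C$ and decompose the removed set, which has smaller dimension, in the same way. After finitely many steps we have $\Delta_C\ne0$ on every piece $C$. We continue to call the pieces cells.

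For $i>n$ we regard $g_{C,i}(p',p_i)$ as a polynomial in $p$. Its partial derivative $\partial_ig_{C,i}$ does not vanish on $C$. Let $\nu$ be the number of pairs $(C,i)$ with $i>\dim C$.

Suppose $p\in C$, $v\in V$ and $\langle p,v\rangle=h(p)$. Then $h-\langle\cdot,v\rangle$ attains its minimum over $C$ at $p$, so that
$$d\psi_0=\sum_{i\le n}v_i\,dp_i+\sum_{i>n}v_i\,d\psi_i .$$
On $C$ we have $dg_{C,i}/\partial_ig_{C,i}=dp_i-d\psi_i$. It follows that
$$d\psi_0(p')z'=\langle v,z\rangle-\sum_{i>n}v_i\,\frac{dg_{C,i}(p)z}{\partial_ig_{C,i}(p)}\qquad\text{for all }z\in\mathbb R^r.\tag{10}$$

*Step 2: The mapping $R$.* Let $(s,u)$ satisfy (8). Since $s$ is analytic near $I$, there are points $-1=\tau_0<\dots<\tau_k=1$ and cells $C_j$ such that $s$ maps $I_j=\,]\tau_{j-1},\tau_j[$ into $C_j$. For $i>\dim C_j$ the function $g_{C_j,i}\circ s$ vanishes identically. The functions $\Delta_{C_j}\circ s$ and $(\partial_ig_{C_j,i})\circ s$ have no zeros in $I_j$, so they have finite orders at its ends. Choose an integer $M$ greater than all these orders.

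We call the list of the cells $C_j$, the orders and $M$ a *type*. There are countably many types, and we fix one.

Consider the tuples $\theta=(\tau_1,\dots,\tau_{k-1},b)$, where $-1<\tau_1<\dots<\tau_{k-1}<1$ and $b$ is an $\mathbb R^r$-valued polynomial of degree less than $M(k+1)$. Put
$$\Pi_\theta(\tau)=\prod_{j=0}^k(\tau-\tau_j)^M .$$
We impose two conditions:

- $\Pi_\theta$ divides $g_{C_j,i}\circ b$ for all $j$ and all $i>\dim C_j$;
- $\Delta_{C_j}\circ b$ has the prescribed orders at the ends of $I_j$ for all $j$.

They define a semialgebraic set, which is a finite union of analytic images of open cubes. We fix one cube and regard $\theta$ as a point of it.

For $a\in\mathcal A$ let $D_\theta a$ be the quotient in the division of $a$ by $\Pi_\theta$ with polynomial remainder. The operator $D_\theta$ is a product of operators $a\mapsto(a-a(\tau_j))/(\tau-\tau_j)$, so it depends analytically on $\theta$. For arbitrary $s\in\mathcal A^r$ define
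$$R(s,\theta)=b+\Pi_\theta D_\theta s .$$
Since $R\equiv b$ modulo $\Pi_\theta$, the function $\Delta_{C_j}\circ R$ always has the prescribed orders. For the cells $C$ of the type and $i>\dim C$ we also have
$$g_{C,i}\circ R=\Pi_\theta\,\Gamma_{C,i},\qquad\text{where }\Gamma_{C,i}=D_\theta(g_{C,i}\circ R).\tag{11}$$

Call $(s,\theta)$ *marked* if it comes from a pair $(s,u)$ of the fixed type, with $b$ the remainder of $s$ modulo $\Pi_\theta$. Every pair of this type gives a marked point for one of the cubes. At a marked point, $R=s$ and $\Gamma_{C,i}=0$.

*Step 3: An analytic substitute for $\int h(R)$.* Write $\zeta=(s,\theta)$. Let $\gamma_\theta:[0,k]\to I$ be the piecewise affine function with $\gamma_\theta(j)=\tau_j$. For $t\in[j-1,j]$ put $p(t,\zeta)=R(\zeta)(\gamma_\theta(t))$, and continue this function analytically in $t$.

Fix a marked point $\zeta_0$. There are a complex ball $B$ around $\zeta_0$ and a convex complex neighbourhood $U$ of $[j-1,j]$ on which
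$$\Delta_{C_j}(p'(t,\zeta))=(t-j+1)^\alpha(j-t)^\beta\cdot(\text{a holomorphic function without zeros}).$$
Indeed, the divisibility holds for real $\zeta$, hence for complex $\zeta$, and the quotient has no zeros on $[j-1,j]\times\{\zeta_0\}$.

The roots of $g_{C_j,0}(p'(t,\zeta),\cdot)$ therefore form an unramified covering of $(U\setminus\{j-1,j\})\times B$. Let $\chi(t,\zeta)$, for $t\in\,]j-1,j[$, be the root that equals $\psi_0(p'(t,\zeta))$ at $(j-\frac12,\zeta_0)$. After shrinking $B$, this equality holds at $t=j-\frac12$ for all real $\zeta\in B$.

Near an end of the interval substitute $t=j-1+\omega^e$ or $t=j-\omega^e$, where $e$ is the factorial of the number of roots. Then $\chi$ becomes holomorphic on $\{0<|\omega|<2\omega_0\}\times B$ for a small $\omega_0$. It has at most a pole of bounded order at $\omega=0$, because its product with the leading coefficient of $g_{C_j,0}$ is bounded. Define
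$$J_0(\zeta)=\int_0^k\chi(t,\zeta)\,\gamma_\theta'(t)\,dt,$$
with the following convention: on each end piece $0<\omega<\omega_0$ we pass to the variable $\omega$ and omit the principal part of the Laurent series of the integrand. By Cauchy's formula $J_0$ is holomorphic in $B$. It is real for real $\zeta$.

On the product of the real part of $B$ with $\mathcal Y^\nu$ we now put
$$J(\zeta,\eta)=J_0(\zeta)+\sum_{C,i}\big[\eta_{C,i},\Gamma_{C,i}(\zeta)\big].$$
The sum runs over the distinct cells of the type and over $i>\dim C$. Countably many balls $B$ cover the marked points, so we have obtained countably many pairs $(R,J)$.

*Step 4: Verification of (9).* Let $\zeta\in B$ be any marked point, with control $u$. Define
$$w_{C,i}=\frac{u_i\,\Pi_\theta}{(\partial_ig_{C,i})\circ s}\quad\text{on the intervals }I_j\text{ with }C_j=C,$$
and $w_{C,i}=0$ elsewhere. These functions are bounded by the choice of $M$.

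The roots $\chi$ and $\psi_0(p')$ are simple and agree at $(j-\frac12,\zeta)$. Hence they agree at all real points near $]j-1,j[\,\times\{\zeta\}$. In particular, with $\tau=\gamma_\theta(t)$,
$$\chi(t,\zeta)=\langle s(\tau),u(\tau)\rangle=\sup\{\langle s(\tau),v\rangle\mid v\in V,\ |v|\le\sup|u|\}$$
almost everywhere. The last expression is continuous in $\tau$, so $\chi(\cdot,\zeta)$ extends continuously to $[0,k]$.

Let $\delta$ denote the derivative in an arbitrary direction of $\zeta$. We have $\delta p=\delta R+\dot s\,\delta\gamma_\theta$. Moreover, $dg_{C,i}(s)\dot s=0$, and (11) gives $dg_{C,i}(s)\,\delta R=\Pi_\theta\,\delta\Gamma_{C,i}$. From (10) we obtain, almost everywhere,
$$\delta\chi=\langle u,\delta R\rangle+\langle u,\dot s\rangle\,\delta\gamma_\theta-\sum_{C,i}w_{C,i}\,\delta\Gamma_{C,i},\qquad\partial_t\chi=\langle u,\dot s\rangle\,\gamma_\theta' .$$
Thus $\chi$ and $\delta\chi$ are bounded, and neither has a principal part. Consequently $J_0=[\hat u,s]$ and
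$$\delta J_0=[\hat u,\delta R]-\sum_{C,i}[\hat w_{C,i},\delta\Gamma_{C,i}]+\int_0^k\partial_t(\chi\,\delta\gamma_\theta)\,dt .$$
The last integral is zero, because $\chi\,\delta\gamma_\theta$ is Lipschitz and vanishes at $0$ and $k$. Since $\Gamma_{C,i}(\zeta)=0$, the relations (9) hold at $\eta=\hat w$. ∎

*Proof of Theorem 2.* *The general case.* Take a pair $(F,S)$ from Lemma 3 and a pair $(R,J)$ from Lemma 4. On the open set where the expression makes sense, define the analytic mapping
$$G(y,\lambda,\theta,\eta)=F(y)+\Big(J(s,\theta,\eta)-[y,R(s,\theta)]\Big)\frac{\lambda}{|\lambda|^2},\qquad\text{where }s=S(y,\lambda).$$
There are countably many such mappings.

Let $(x,u)$ be an extremal with multiplier $\lambda$. Choose $(F,S)$ by Lemma 3. Then $s=S(\hat u,\lambda)$ and $u$ satisfy (8), so we can choose $(R,J)$, $\theta$ and $w$ by Lemma 4. At the point $(\hat u,\lambda,\theta,\hat w)$ the large bracket vanishes, and hence $G=f(x,u)$. By (7) and (9),
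$$\langle\lambda,dG\rangle=[dy,s]+dJ-[dy,R]-[\hat u,dR]=0 .$$
Thus $f(x,u)$ is a critical value of $G$.

By (6), the points $(\hat u,\lambda,\theta,\hat w)$ in the domain of $G$ lie in countably many compact subsets of that domain with widths $O(\rho^{-n/(r+\nu)})$. Theorem 1 gives
$$\dim_P\mathcal E\le m-1+\frac{(r+\nu)\log2}{\log\rho}.$$
Letting $\rho\to q$ we obtain (5).

*The polyhedral case.* Choose one point in each face of the convex hull of $V$. For an extremal, with $s$ as above, there are points $-1=\tau_0<\dots<\tau_k=1$ such that the face on which $\langle s(\tau),\cdot\rangle$ is maximal is constant on each $I_j$. Let $v^j$ be the chosen point of this face. Let $u_\theta$ be the step function equal to $v^j$ on $I_j$, where $\theta=(\tau_1,\dots,\tau_{k-1})$.

Let $\pi$ be the orthogonal projection onto the sum of the direction spaces of these $k$ faces. By analyticity $\pi s=0$, and by continuity $\langle s(\tau_j),v^j-v^{j+1}\rangle=0$. The function $z=u-u_\theta$ satisfies $\pi z=z$ almost everywhere.

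The mapping
$$G(\theta,\eta)=F(\hat u_\theta+\pi\eta)\qquad(\eta\in\mathcal Y^r)$$
is analytic and equals $f(x,u)$ at $(\theta,\hat z)$. By (7), at this point
$$\langle\lambda,dG\rangle=\sum_j\langle s(\tau_j),v^j-v^{j+1}\rangle\,d\tau_j+[d\eta,\pi s]=0 .$$
Again only countably many mappings $G$ occur. The widths are now $O(\rho^{-n/r})$, so Theorem 1 gives $c=r\log2$. ∎

We turn to the second question of the introduction. Consider the problem of [3] with the usual constraints:

**(ECP$_b$)** $\quad f_1(x,u)\longrightarrow_{K_1}$ max weakly, subject to (3), $\ f_2(x,u)\ge b_2$, $\ f_3(x,u)=b_3$.

Here $f_i=\int_I\varphi_i\,d\tau$ takes values in $\mathbb R^{m_i}$, $K_1$ is the ordering cone, and the inequality is componentwise. A *multiplier* of a feasible nonresonant process is a vector $\lambda=(\lambda_1,\lambda_2,\lambda_3)\ne0$ that satisfies (4), $\lambda_2\ge0$ and $\langle\lambda_2,f_2-b_2\rangle=0$. The vectors supplied by [3, Theorem 2] are multipliers in this sense.

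**COROLLARY.** *Let $V$ be semialgebraic, let $\kappa,\varphi_2,\varphi_3$ satisfy (H$_q$), and let $q>e^c$. There is a null set of vectors $b=(b_2,b_3)$, of packing dimension at most $m_2+m_3-1+c/\log q$, outside which every multiplier of every feasible nonresonant process of (ECP$_b$) has $\lambda_1\ne0$. This set does not depend on $\varphi_1$, which need not be analytic.*

*Proof.* Suppose $\lambda_1=0$. Let $\Sigma$ be the nonempty set of scalar constraints whose multipliers are not zero. These constraints hold with equality, and the process is an extremal for the functionals indexed by $\Sigma$. Hence the corresponding part of $b$ lies in a set of packing dimension at most $|\Sigma|-1+c/\log q$, by Theorem 2. Take the union over $\Sigma$ of the cylinders over these sets. ∎

## 5. Sharpness of the Estimate

The next theorem shows that $r\log2$ cannot be replaced in Theorem 2 by a smaller constant independent of $q$.

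**THEOREM 3.** *For all $m,r\ge1$ and $1<q<\infty$ there are data satisfying (H$_q$), with $d=1$, $V=[-1,1]^r$ and $\mathcal W=c_0$, such that*
$$\dim_P\mathcal E\ge m-1+\frac{r\log2}{\log q+r\log80}.$$
*This remains true if only extremals with continuous controls are counted.*

*Proof.* *The equation.* Put $Q=q^{1/r}$. Write each $l\ge1$ as $l=rk+i$ with $k\ge0$ and $1\le i\le r$. Let the $l$th coordinate of $\kappa$ be
$$Q^{-l}\big(k+\tfrac12\big)L_k(\tau)\,v_i,$$
where $L_k$ is the Legendre polynomial. By Bernstein's inequality, $\kappa$ is holomorphic for $\tau\in E_q$. All states are constant in $\sigma$, and $A$ is the identity. Every $x\in c_0$ with
$$|x_l|\le(2Q)^{-l}\quad\text{for all }l\tag{12}$$
is the state of the continuous admissible control $u_i=\sum_kQ^{rk+i}x_{rk+i}L_k$.

We shall construct an entire function $g$ on $c_0$ that does not depend on the first $m-1$ coordinates, and take $\varphi=\frac12(x_1,\dots,x_{m-1},g(x))$. If $x$ satisfies (12) and $dg(x)=0$, then $H$ is independent of $v$ for $\lambda=(0,\dots,0,1)$. Hence $(x_1,\dots,x_{m-1},g(x))\in\mathcal E$.

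*One block.* A theorem of C. Davis [5] states the following. If the consecutive differences of $k$ real numbers are nonzero and alternate in sign, then these numbers are the successive critical values of a real polynomial of degree $k+1$ with $k$ real critical points. So there is a polynomial $p$ of degree $2n+1$ with critical points $-1=a_1<\dots<a_{2n}=1$ and $p(a_i)=(-2)^{-i}$. Clearly $|p|\le1$ on $I$.

Fix an integer $\ell\ge0$. For a set $T\subseteq\{1,\dots,2n\}$ with $n$ elements put $z_j(T)=\sum_{i\in T}a_i^j\in[-n,n]$. There is a family $\mathcal T$ of $4^{n-o(n)}$ such sets with
$$|z_j(T)-z_j(T')|\le2^j(2Q)^{-\ell}\qquad(T,T'\in\mathcal T,\ 1\le j\le n).\tag{13}$$
Indeed, only $O(\log n)$ of these conditions are not automatic, and each is ensured by sorting the sets into $O(n)$ classes.

Fix $T_0\in\mathcal T$ and put $\beta=4Q$. For $x\in\mathbb C^n$ let $t_1,\dots,t_n$ be the numbers, unique up to order, with
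$$\sum_it_i^j=z_j(T_0)+\beta^jx_j\qquad(1\le j\le n).$$
Then $P(x)=\sum_ip(t_i)$ is a real polynomial in $x$. The power sums are local coordinates wherever the $t_i$ are distinct. Therefore each $T\in\mathcal T$ gives a critical point $x^T$ of $P$, with
$$x_j^T=\beta^{-j}\big(z_j(T)-z_j(T_0)\big),\qquad P(x^T)=\sum_{i\in T}(-2)^{-i}.$$
By (13), $|x^T_j|\le(2Q)^{-\ell-j}$. The values $P(x^T)$ lie in $[-1,1]$ and are at least $4^{-n}$ apart.

Next we bound $P$ on the polydisc $|x_j|\le M$. The polynomial $\prod_i(1-t_iX)$ is the Taylor polynomial of degree $n$ of
$$B(X)=\prod_{i\in T_0}(1-a_iX)\,\exp\Big(-\sum_{j\le n}\frac{\beta^jx_jX^j}{j}\Big).$$
For $|X|\le1/(2\beta)$ we have $|B|\le(9/8)^ne^M$. For $|X|\le1/(4\beta)$ the Taylor remainder is therefore at most $(9/16)^ne^M$, while $|B|\ge(15/16)^ne^{-M}$. So there is an $n_0$, depending only on $M$, such that for $n\ge n_0$ the Taylor polynomial has no zero in the smaller disc. Then $|t_i|\le4\beta$, and Bernstein's inequality gives
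$$|P(x)|\le n(9\beta)^{2n+1}.\tag{14}$$

*All blocks.* Choose $n_1<n_2<\cdots$ successively. Let $P_k$ be the block polynomial for $n=n_k$ and $\ell=\ell_k=m-1+n_1+\dots+n_{k-1}$. Put
$$g(x)=\sum_k(10\beta)^{-2n_k}P_k(x_{\ell_k+1},\dots,x_{\ell_k+n_k}).$$
By (14) the series converges uniformly on bounded sets of complex sequences, so $g$ is entire.

The $k$th term has a set $A_k$ of critical values, taken at points compatible with (12), which are at least $\delta_k=(20\beta)^{-2n_k}$ apart. Put $\alpha=\log2/\log(20\beta)$. If the $n_k$ grow fast enough, then
$$|A_k|\ge\delta_k^{-\alpha+1/k},\qquad\sum_{j>k}(10\beta)^{-2n_j}\le\delta_k/4 .$$
The set $\mathcal E$ contains the product of an $(m-1)$-dimensional box with $A_1+A_2+\cdots$.

Equip this product with the probability measure for which the point of the box and all the summands are independent and uniformly distributed. Two sums that differ in one of their first $k$ summands are at least $\delta_k/2$ apart. Hence a set of diameter at most $\delta_k/4$ has measure $O(\delta_k^{m-1+\alpha-1/k})$. Every set of positive outer measure thus has upper box dimension at least $m-1+\alpha$, and so $\dim_P\mathcal E\ge m-1+\alpha$. Since $20\beta=80q^{1/r}$, this is the assertion. ∎

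In each of the following examples $m=1$, $A$ is the identity, and $\mathcal E$ contains an interval. The first two use Kupka's function
$$\mathcal K(t)=\sum_{l\ge1}2^{-l}(t_l^3-3t_l).$$
It is critical whenever all $t_l=\pm1$, and its values at these points fill $[-2,2]$.

**EXAMPLE 1.** *Real-analytic data do not suffice, even for a linear equation with $\mathcal W=\mathbb R^2$, $V=[-1,1]$ and a cubic objective.*

Identify $\mathbb R^2$ with $\mathbb C$ and put $z=e^{i\pi\sigma}$. For $N=1,4,16,\dots$ and each $N$th root of unity $\omega$, consider the function
$$z^{4N}\cdot\frac1N\sum_{j=0}^{N-1}(z/\omega)^j .$$
Enumerate these functions as $e_1,e_2,\dots$ by increasing $N$. The number $N_l$ belonging to $e_l$ satisfies $N_l\le4l$. Put
$$a(\sigma)=\tfrac12\sum_NN2^{-N/8}\big(z^{-12N}+z^{-13N}+z^{-14N}\big).$$

Consider a product of three functions $e_l$, and let $N$ be the largest of their numbers $N_l$. If these numbers are not all equal, the exponents of the product lie in $[4N,12N[$, and its integral against $a$ is zero. If they are equal, the exponents lie in $[12N,15N[$, and the integral is $2^{-N/8}$ times the sum of the values of the product at the $N$th roots of unity. Hence, for summable $\xi$,
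$$\int_Ia\Big(\sum_l\xi_le_l\Big)^3d\sigma=\sum_l2^{-N_l/8}\xi_l^3 .$$

Put $\gamma_l=2^{(N_l/8-l)/3}\le2^{-l/6}$ and
$$\kappa=v\sum_l2l^2\gamma_l\,e_l(\sigma)\cos\pi l\tau,\qquad\varphi=\operatorname{Re}\big(a(\tau)x^3\big)-6v\sum_ll^22^{-l}\cos\pi l\tau .$$
The coefficients decay exponentially in the frequencies, so (H$_q$) holds for some $q>1$. The value of a process is $\mathcal K(t)$, where $t_l=2l^2\int_Iu\cos\pi l\tau\,d\tau$. The continuous admissible controls $u=\sum_l\pm(2l^2)^{-1}\cos\pi l\tau$ give $t_l=\pm1$. For them $H$ is independent of $v$. Thus $\mathcal E\supseteq[-2,2]$.

**EXAMPLE 2.** *Polynomial dependence on the control cannot be replaced by entire dependence.*

Let $V=[-1,1]^2$ and $\mathcal W=c_0$. Enumerate the functions $\cos\pi jv_1\cos\pi kv_2$ $(j,k\ge1)$ as $b_l$ by increasing $j+k$, so that $j+k=O(\sqrt l)$. Then $\kappa(v)=\frac12\big(2^{-l/4}b_l(v)\big)_l$ is entire. Put $\varphi=\frac12\mathcal K(t)$ with $t_l=8l^22^{l/4}x_l$. This is a continuous polynomial on $c_0$.

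For any choice of signs there is a measurable control whose distribution under $d\tau/2$ has density $1+\sum_l\pm(2l^2)^{-1}b_l$ with respect to normalized area on $V$. It gives $t_l=\pm1$. Again $\mathcal E\supseteq[-2,2]$.

**EXAMPLE 3.** *Semialgebraic control sets cannot be replaced by compact convex ones, even for polynomial data.*

By Whitney [14] there is a $C^2$ function $\psi$ on $\mathbb R^3$ that is not constant on an arc of critical points in the open unit ball. After multiplying $\psi$ by a small constant, the set
$$V=\{(y,t)\in\mathbb R^3\times\mathbb R\mid|y|\le1,\ -2\le t\le\psi(y)-|y|^2\}$$
is convex. Take $\mathcal W=\mathbb R^4$, $\kappa=v/2$, and $\varphi=\frac12(t+|y|^2)$ at the state $(y,t)$. If $y$ lies on the arc, then $(2y,1)$ is an outer normal to $V$ at $(y,\psi(y)-|y|^2)$. The constant control equal to this point is therefore extremal, and its value is $\psi(y)$.

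We have not determined the least $q$ beyond which $\mathcal E$ is always a null set. For $d=1$ and $V=[-1,1]^r$, Theorem 2 shows that it is at most $2^r$. Nor do we know whether the constant $r\log2$ remains optimal when $\mathcal W$ is finite-dimensional.
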